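# Lossless Protected Rounding: Exact Constraints, Independent-Sampling Bounds, and Few Fractional Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Survey samples, treatment assignments and rounded linear programs all replace a vector $x\in(0,1)^n$ by a random vector $X$ with mean $x$. Independent rounding concentrates well but breaks linear constraints. Walks that preserve $d$ constraints exactly must in general leave some coordinates fractional, and their known concentration bounds lose a multiplicative factor. We remove this loss. For every matrix $A$ of rank $d\ge1$, we construct an unbiased $X\in[0,1]^n$ that on every draw satisfies $AX=Ax$ and has at most $4d-1$ fractional coordinates, with

$$\operatorname{Cov}(X)\preceq D-DA^\top(ADA^\top)^\dagger AD,\qquad D=\operatorname{diag}(x_i(1-x_i)).$$

The same holds for categorical variables. A second law, with $O(d\log(2n/d))$ fractional coordinates on every draw, satisfies

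$$\mathbb E\,e^{\langle\theta,X\rangle}\le\prod_i(1-x_i+x_ie^{\theta_i})\qquad\text{for all }\theta\in\mathbb R^n,$$

together with the matrix form of this bound up to a factor $1+1/n$. For responses of one sign, the second result extends to matroid base polytopes. Either comparison can require $3d/2$ fractional coordinates, while comparison for all convex functions can require $\Omega(\sqrt{nd})$. The first bound is attained within $1+\varepsilon$ by a real-arithmetic sampler whose cost is polynomial in the dimension, $1/\varepsilon$ and the inverse of the smallest probability. The second law is not constructive.

## 1 Introduction

A randomized design usually has two jobs. It must reproduce known linear statistics, such as a sample size, a budget or covariate totals. It must also be accurate for responses observed only afterwards. Independent coin flips do the second job well and the first badly. The cube method (Deville & Tillé, 2004) does the first exactly, apart from $d$ coordinates that remain fractional. Its accuracy is usually assessed by an approximation: the variance of independent sampling after regression on the balanced statistics (Deville & Tillé, 2005).

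Wang & Li (2026) proved a sharp bound of this residual form for sparsifying one probability vector. Their atoms may carry arbitrary positive weights. A survey or an experiment has no such freedom, since a unit is either selected or not. This leads to our question: *can exact constraints be imposed, with almost all coordinates integral, without making any linear response less accurate than under independent rounding?*

There is an immediate obstacle. An unbiased $0/1$ vector has the same coordinate variances as independent rounding, so covariance removed in one direction must reappear in another. A walk with $m$ undecided coordinates can hold this inflation to $m/(m-d)$ (Lemma 2). Stopping such a walk early gives a factor $1+\eta$ with about $d/\eta$ fractional coordinates, but never gives the factor one.

**Answer.** The inflation can be paid for in full by leaving a few well-chosen coordinates unrounded. The number needed depends on the comparison.

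| Comparison with independent rounding | Worst-case number of fractional coordinates |
|---|---|
| Variance of every linear response | between $3d/2$ and $4d-1$ |
| Moment generating function of every linear response | between $3d/2$ and $160\,d\log_2(2n/d)$ |
| Every convex function of the whole vector | at least $\sqrt{nd/12}$ |

The first two lower bounds use $n=2d$, and the third assumes that $d$ divides $n$.

**Example (a balanced experiment).** Take any number of units, arbitrary treatment probabilities and ten arbitrary covariates. All but 39 units can be assigned with the covariates exactly balanced. Assign the rest by independent coins. For every response bounded by one, the variance of the treated total then exceeds the best regression-adjusted variance of independent assignment by at most 10.

**Contributions.**

1. **Lossless covariance (Theorem 1).** For any product of simplices and $d\ge1$ protected directions, $4d-1$ fractional blocks suffice for the residual bound with coefficient one. Theorem 9 gives a sampler with coefficient $1+\varepsilon$.
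2. **Lossless Chernoff bounds (Theorems 5 and 8).** For binary variables, $O(d\log(2n/d))$ fractional coordinates suffice to dominate every moment generating function. For responses of one sign, a matroid constraint can be added.
3. **Limits (Theorem 10).** The budget in Theorem 1 is optimal within a factor $8/3$, and Theorem 5 cannot be extended to all convex functions.

## 2 Related work

**Protected sparsification.** Wang & Li (2026) prove the sharp coefficient $(k-m)/((m-d)(k-d-1))$ for $m$-sparse reweightings of a point of $\Delta_k$. Zhang (2026) treats the unprotected case, and Haverbeck et al. (2026) give an earlier protected bound. We take the residual comparator from Wang & Li, along with their method of handling one quadratic test at a time and then applying minimax. Corollary 12 recovers their rate with all but $O(d)$ weights on a uniform grid, at the cost of $O(d)$ extra atoms and the finite-population factor.

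**Dependent and iterated rounding.** The count of $d$ fractional blocks is the Shapley–Folkman lemma (Starr, 1969). The closest precursor of our results is Bansal (2019), who combines exact constraints with Bernstein tails. His exponent loses a factor that depends on the slack in the number of constraints. Lemma 2 is a dual form of the sub-isotropic step used there and in Bansal & Garg (2017). Harris et al. (2022) obtain approximate negative correlation under knapsack constraints, with an error that decreases as more coordinates stay fractional. To our knowledge, no earlier bound for general $x$ and $A$ has factor one with a comparable number of fractional coordinates.

For a matroid without additional constraints, lossless bounds for responses of one sign are due to Chekuri et al. (2010) and, for matrices, Harvey & Olver (2014). Like the latter, we use the trace exponential of Tropp (2012) as a potential. Ercan (2026) studies convex-order comparisons for vector balancing and spectral sparsifiers.

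**Balanced designs.** For treatment signs $z$, the Gram–Schmidt Walk design (Harshaw et al., 2024) guarantees

$$\operatorname{Var}\langle y,z\rangle\le\min_\beta\Big[\frac{\|y-A^\top\beta\|^2}{\phi}+\frac{\xi^2\|\beta\|^2}{1-\phi}\Big],$$

where $\xi$ is the largest column norm of $A$ and $\phi\in(0,1)$ is chosen in advance. Corollary 11 has coefficient one on the residual and an additive term that depends on $\|y\|_\infty$ instead of $\beta$. Neither bound implies the other.

Ball & Prodromou (2009) show that every central section of $[-1,1]^n$ carries a law whose second moment dominates the identity on that section. Applying this to the positive eigenspace of a test form gives, by duality, exactly the residual covariance at $x=\frac12\mathbf 1$. For that one point, the variance bound of Corollary 11 therefore follows from their theorem, with a better constant. Their theorem does not limit the number of fractional coordinates.

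## 3 Protected product geometry

Let $p=(p_1,\dots,p_n)$, where $p_i$ lies in the interior of the simplex $\Delta_{k_i}$. Put $K=\sum_ik_i$ and let $A$ have $K$ columns. Independent categorical draws have covariance

$$C_p=\bigoplus_i\big(\operatorname{diag}(p_i)-p_ip_i^\top\big).$$

Set $d=\operatorname{rank}(AC_pA^\top)$ and assume $d\ge1$. A block $q_i\in\Delta_{k_i}$ is *fractional* if it is not a vertex. A random $Q\in\prod_i\Delta_{k_i}$ is *admissible at budget $f$* if $\mathbb EQ=p$ and, almost surely, $AQ=Ap$ and at most $f$ blocks are fractional.

In the *binary case* we record one coordinate per block. We then write $x\in(0,1)^n$, $X$ and $D$ for $p$, $Q$ and $C_p$. Here $A$ has $n$ columns and $d=\operatorname{rank}A$.

**Residual comparator.** The matrix $C_{p|A}=C_p-C_pA^\top(AC_pA^\top)^\dagger AC_p$ satisfies

$$y^\top C_{p|A}\,y=\min_\beta\,(y-A^\top\beta)^\top C_p(y-A^\top\beta).$$

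When $AQ$ is constant, replacing $y$ by $y-A^\top\beta$ does not change $\operatorname{Var}\langle y,Q\rangle$. For admissible $Q$ it follows that

$$\operatorname{Cov}(Q)\preceq c\,C_p\quad\Longrightarrow\quad\operatorname{Cov}(Q)\preceq c\,C_{p|A}.\tag{1}$$

**Splits.** Let $V_i(q)$ be the space of zero-sum vectors supported on $\operatorname{supp}q_i$. Put $V(q)=\bigoplus_iV_i(q)$ and $T(q)=V(q)\cap\ker A$. Then $T(q)$ has codimension at most $d$ in $V(q)$.

For nonzero $u\in T(q)$, a *split along $u$* moves to one of the two endpoints of the feasible segment through $q$ in direction $u$, with probabilities that preserve the mean. A split preserves $Aq$ and strictly shrinks the support. It does not increase the expectation of any function that is concave along $u$.

**Order of play.** The law is chosen from $(p,A)$ and must work for all responses. Both main proofs first allow the law to depend on a mixture of responses, and then remove this dependence by separation.

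## 4 The lossless Loewner bound

**Theorem 1 (Lossless covariance).** *For every $(p,A)$ with $d\ge1$, some finitely supported law that is admissible at budget $4d-1$ satisfies*

$$\operatorname{Cov}(Q)\preceq C_{p|A}.$$

### 4.1 One step: a direction of small correlation

**Lemma 2.** *Let $V=\bigoplus_iV_i$ have dimension $m$, and let $T\subseteq V$ have codimension at most $r<m$. Let $H$ be a positive semidefinite quadratic form on $V$, and let $H_i$ be quadratic forms on $V_i$ with $H_i\ge H|_{V_i}$. Then some nonzero $u\in T$ satisfies*

$$H(u)\le\frac m{m-r}\sum_iH_i(u_i).$$

*Proof.* Suppose first that $\sum_iH_i$ is positive definite, and use it as the inner product. Computing in an orthonormal basis adapted to the blocks shows that $H$ has trace at most $m$. Its restriction to $T$ has trace at most $m$ and dimension at least $m-r$. The least eigenvalue of that restriction is thus at most $m/(m-r)$. In general, add $\epsilon\|u_i\|^2$ to $H_i$ and take a limit of Euclidean unit vectors as $\epsilon\downarrow0$. ∎

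### 4.2 The bridge: a stalled walk has little excess

Using Lemma 2 at every step incurs a loss at every step. We instead make lossless moves for as long as any exist. Their absence then bounds all later losses at once.

**Lemma 3 (Excess at a stall).** *Let $H$ be positive definite on $V=\bigoplus_iV_i$, and put $\bar H(u)=\sum_iH(u_i)$. Suppose $H-\bar H$ is positive definite on a subspace of codimension at most $d$. Then there are a positive semidefinite form $\mathcal E$ and numbers $\lambda_i\ge0$ such that*

$$H\le\bar H+\mathcal E\ \text{ on }V,\qquad\mathcal E\le\lambda_iH\ \text{ on }V_i,\qquad\sum_i\lambda_i\le d.$$

*Proof.* Use $\bar H$ as the inner product, and let $L$ be the self-adjoint operator representing $H-\bar H$. Its diagonal blocks vanish, so $\operatorname{tr}L=0$. It has at most $d$ negative eigenvalues, and each is at least $-1$ because $H\ge0$. Hence the positive part $L_+$ has trace at most $d$. Let $\mathcal E$ be the form of $L_+$, and let $\lambda_i$ be the trace of its $i$th diagonal block. ∎

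### 4.3 Assembling the law

For a quadratic form $W$, define

$$v_W(q_i)=\sum_{a\in\operatorname{supp}q_i}q_{ia}\,W(e_a-q_i).$$

If $\operatorname{supp}q_i'\subseteq\operatorname{supp}q_i$, then

$$v_W(q_i')=\sum_aq'_{ia}W(e_a-q_i)-W(q_i'-q_i).\tag{2}$$

**Lemma 4 (One test).** *For every positive definite form $H$ on $V(p)$, at most $K$ splits produce a $Q$ that is admissible at budget $4d-1$ and satisfies $\mathbb EH(Q-p)\le\operatorname{tr}(HC_p)$.*

*Proof.* The construction has three phases.

*Descend.* Define

$$\Phi(q)=H(q-p)+\sum_iv_H(q_i),\qquad\text{so that }\Phi(p)=\operatorname{tr}(HC_p).$$

By (2), the quadratic part of $\Phi$ is $H-\bar H$. Starting from $p$, split along a nonzero $u\in T(q)$ with $H(u)\le\bar H(u)$ whenever one exists. Let $q$ be the terminal state and put $h_i=v_H(q_i)$. Then

$$\mathbb E\Big[H(q-p)+\sum_ih_i\Big]\le\operatorname{tr}(HC_p).\tag{3}$$

If $n\le2d$, return $q$. Otherwise condition on $q$. Since $H-\bar H$ is positive definite on $T(q)$, Lemma 3 supplies $\mathcal E$ and the $\lambda_i$ on $V(q)$.

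*Reserve.* Let $R$ index the $2d$ largest values of $h_i$. These blocks will not move again. With $h_*=\max_{i\notin R}h_i$, we have

$$\sum_{i\in R}h_i\ge2d\,h_*.\tag{4}$$

*Finish.* Start from $q'=q$. While $\sum_{i\notin R}\dim V_i(q')\ge2d$, Lemma 2 gives a nonzero $u\in T(q')$ that vanishes on $R$ and satisfies $\mathcal E(u)\le2\sum_i\mathcal E(u_i)$. Split along it. The terminal state $Q$ has at most $2d-1$ fractional blocks outside $R$, and so at most $4d-1$ in all.

By (2), the function $\mathcal E(q'-q)+2\sum_{i\notin R}v_{\mathcal E}(q_i')$ is concave along every direction used in this phase. Therefore

$$\mathbb E[\mathcal E(Q-q)\mid q]\le2\sum_{i\notin R}v_{\mathcal E}(q_i)\le2\sum_{i\notin R}\lambda_ih_i\le2d\,h_*.$$

Taking expectations in (2) gives $\mathbb E[H(Q_i-q_i)\mid q]\le h_i$, and $Q_i=q_i$ for $i\in R$. Lemma 3 and (4) now yield

$$\mathbb E[H(Q-q)\mid q]\le\sum_{i\notin R}h_i+2d\,h_*\le\sum_ih_i.$$

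Since $\mathbb E[Q\mid q]=q$, we have $\mathbb EH(Q-p)=\mathbb EH(q-p)+\mathbb EH(Q-q)$. Inequality (3) completes the proof. ∎

*Proof of Theorem 1.* The points satisfying the pathwise conditions form a compact set. The covariances of admissible laws therefore form a compact convex set $\mathcal C$ of operators on $V(p)$, which is nonempty by Lemma 4.

Suppose no member of $\mathcal C$ is dominated by $C_p$. Strict separation from $\{M:M\preceq C_p\}$ gives an $H\succeq0$ with $\min_{M\in\mathcal C}\operatorname{tr}(HM)>\operatorname{tr}(HC_p)$. A small perturbation makes $H$ positive definite, which contradicts Lemma 4.

So some admissible law has covariance at most $C_p$, and (1) improves this to $C_{p|A}$. Carathéodory's theorem, applied to the first two moments, makes the support finite. ∎

## 5 Lossless Chernoff bounds

**Theorem 5 (Lossless exponential moments).** *Let $x\in(0,1)^n$ and let $A$ have rank $d\ge1$. There is a single law, admissible at budget $f=160\,d\log_2(2n/d)$, with both of the following properties.*

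*(a) For all $\theta\in\mathbb R^n$,*

$$\mathbb E\,e^{\langle\theta,X\rangle}\le\prod_i(1-x_i+x_ie^{\theta_i}).$$

*(b) For all Hermitian $B_0,\dots,B_n$ of any common size,*

$$\mathbb E\operatorname{tr}\exp\Big(B_0+\sum_iX_iB_i\Big)\le\Big(1+\frac1n\Big)\operatorname{tr}\exp\Big(B_0+\sum_i\log\big((1-x_i)I+x_ie^{B_i}\big)\Big).$$

Part (a) transfers the Chernoff, Hoeffding, Bennett and Bernstein inequalities with unchanged constants, for coefficients of arbitrary signs. One may first subtract any $A^\top\beta$ from the response. Part (b) transfers the matrix inequalities that Tropp (2012) derives from this trace bound, with failure probabilities multiplied by $1+1/n$.

The two sides of (a) agree at $\theta=0$. Differentiating there shows that (a) already implies $\mathbb EX=x$ and $\operatorname{Cov}(X)\preceq D$.

The Hessian of an exponential test changes as the state moves, so the reserve cannot be chosen once as in Section 4. We use a variational argument that trades fractional coordinates against slack in the desired inequality.

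### 5.1 Tests, states and slack

Let $\mathcal X$ be the compact set of $X\in[0,1]^n$ with $AX=Ax$ and at most $f$ fractional coordinates. The laws on $\mathcal X$ form a weakly compact set, and each inequality in (a) or (b) is a closed condition. It therefore suffices to satisfy any finite family of them. By separation, it then suffices to satisfy each nonnegative combination of that family at one point of $\mathcal X$.

Fix such a combination. Treat tests of type (a) as $1\times1$ matrices, absorb each positive weight into $B_0$, and take the direct sum. The left side becomes

$$F(X)=\operatorname{tr}\exp\Big(B_0+\sum_iX_iB_i\Big)=F^{\rm a}(X)+F^{\rm b}(X),$$

where the superscripts separate the two types of test.

A *state* $\sigma$ assigns a triple $(a_i,b_i,t_i)\in[0,1]^3$ to each coordinate. The triple describes a variable equal to $a_i$ with probability $1-t_i$ and to $b_i$ with probability $t_i$. We do not require $a_i\le b_i$. Define

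$$X_i(\sigma)=(1-t_i)a_i+t_ib_i,\qquad M_i=(1-t_i)e^{a_iB_i}+t_ie^{b_iB_i},$$

$$S=B_0+\sum_i\log M_i,\qquad\Phi(\sigma)=\operatorname{tr}e^S=\Phi^{\rm a}(\sigma)+\Phi^{\rm b}(\sigma).$$

Jensen's inequality gives $\log M_i\succeq X_iB_i$. The trace exponential is monotone, so $\Phi(\sigma)\ge F(X(\sigma))$.

Let $\sigma_0$ be the state with triples $(0,1,x_i)$. The right side of the combined inequality is

$$R=\Phi^{\rm a}(\sigma_0)+(1+1/n)\,\Phi^{\rm b}(\sigma_0).$$

Define the *slack* $s(\sigma)=R-\Phi(\sigma)$. Call $\sigma$ *feasible* if

$$AX(\sigma)=Ax,\qquad\langle\nabla F^{\rm a}(x),X(\sigma)-x\rangle=0,\qquad s(\sigma)>0.\tag{5}$$

Every feasible state has $F(X(\sigma))<R$. The second condition and convexity give $F^{\rm a}(X(\sigma))\ge F^{\rm a}(x)$, so

$$s(\sigma)\le s_{\max}:=R-F^{\rm a}(x).$$

If $s_{\max}=0$, the combination contains only tests of type (a) with $\theta=0$, and any point of $\mathcal X$ will do. The set $\mathcal X$ is nonempty by the argument below, applied to any test of type (b). So assume $s_{\max}>0$.

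Let $\chi$ be the indicator of the open interval $(0,1)$, and set

$$N(\sigma)=\sum_i\big[(1-t_i)\chi(a_i)+t_i\chi(b_i)\big],\qquad W(\sigma)=N(\sigma)+3\ln\frac{s_{\max}}{s(\sigma)}.$$

On feasible states $W\ge N$. Call coordinate $i$ *live* if $0<t_i<1$. A fractional coordinate that is not live contributes one to $N$. Hence

$$\#\{\text{fractional coordinates of }X(\sigma)\}\le W(\sigma)+\#\{\text{live coordinates}\}.\tag{6}$$

**An initial state.** Let $z_\ell$ be the contribution of the $\ell$th test of type (a) to $\Phi(\sigma_0)$. Replacing the $i$th triple by $(x_i,x_i,0)$ multiplies $z_\ell$ by some $w_{\ell i}\in(0,1]$ and does not increase $\Phi^{\rm b}$. Moreover,

$$\Phi^{\rm a}(\sigma_0)-F^{\rm a}(x)=\sum_\ell z_\ell\Big(1-\prod_iw_{\ell i}\Big)\le\sum_i\sum_\ell z_\ell(1-w_{\ell i}).$$

Making this replacement for the best $i$ gives a feasible state $\sigma_*$ with

$$s(\sigma_*)\ge\frac{\Phi^{\rm a}(\sigma_0)-F^{\rm a}(x)+\Phi^{\rm b}(\sigma_0)}n\ge\frac{s_{\max}}{n+1}.$$

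Consequently

$$W(\sigma_*)\le1+3\ln(n+1).\tag{7}$$

### 5.2 Buying slack by halving an interval

Put $G_i=M_i^{-1}(e^{b_iB_i}-e^{a_iB_i})$ and $v_i=\operatorname{tr}(e^SG_i^2)$.

**Lemma 6.** *Suppose $t_i\le1/2$. Replacing $(a_i,b_i,t_i)$ by $(a_i,(a_i+b_i)/2,2t_i)$ preserves $X$ and lowers $\Phi$ by at least $t_i^2v_i/2$.*

*Proof.* The mean of the triple is unchanged. Drop the index $i$ and let $M'$ be the new value of $M$. The matrices $M$, $M'$ and $G$ are all functions of $B$. On an eigenvector of $B$ with eigenvalue $\beta$, write $y=e^{(b-a)\beta/2}$ and $Z=1-t+ty^2$. On this eigenvector,

$$1-\frac{M'}M=\frac{t(y-1)^2}Z,\qquad G=\frac{y^2-1}Z.$$

Since $t\le1/2$, we have $Z\ge t(1+y^2)\ge t(1+y)^2/2$. It follows that $I-M'M^{-1}\succeq t^2G^2/2$. By the Golden–Thompson inequality,

$$\operatorname{tr}\exp\big(S+\log(M'M^{-1})\big)\le\operatorname{tr}(e^SM'M^{-1})\le\Phi-t^2v/2.\qquad∎$$

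### 5.3 Minimizers have few live coordinates

Set $r=d+2$. For $0<\kappa\le1/2$, define

$$\varphi_\kappa(t)=t^{1-\kappa}+(1-t)^{1-\kappa}-1.$$

This function vanishes at $0$ and $1$, and it satisfies

$$0\le\varphi_\kappa\le2^\kappa-1\le\kappa,\qquad-\varphi_\kappa''(t)\ge\frac\kappa2\min(t,1-t)^{-1-\kappa}.\tag{8}$$

**Lemma 7.** *The function $J_\kappa=W+\sum_i\varphi_\kappa(t_i)$ attains its minimum over feasible states. Every minimizer has fewer than $25r/\kappa$ live coordinates.*

*Proof.* The two equalities in (5) define a compact set of states. On this set, let $J_\kappa=+\infty$ wherever $s\le0$. Since $\chi$ is lower semicontinuous, so is $J_\kappa$, and a minimizer exists.

Suppose a minimizer has $m\ge25r/\kappa$ live coordinates. Then $\eta:=r/(m-r)\le\kappa/24$.

Keep all $a_i$ and $b_i$ fixed, and vary the live $t_i$ in a direction $u$. The first two derivatives of $\log M_i$ in $t_i$ are $G_i$ and $-G_i^2$. Therefore

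$$\Phi''[u]=\Gamma\Big(\sum_iu_iG_i\Big)-\sum_iv_iu_i^2,\qquad\Gamma(Y)=\int_0^1\operatorname{tr}\big(e^{\tau S}Ye^{(1-\tau)S}Y\big)\,d\tau.$$

In an eigenbasis of $e^S$ with eigenvalues $\mu_j$, we have $\Gamma(Y)=\sum_{j,l}\Lambda(\mu_j,\mu_l)|Y_{jl}|^2$, where $\Lambda$ is the logarithmic mean. This mean is positive and at most the arithmetic mean. So $\Gamma$ is positive semidefinite and $\Gamma(G_i)\le v_i$.

Require $u$ to preserve the equalities in (5) and to satisfy $\Phi'[u]=0$. These are at most $r$ linear conditions. Lemma 2 gives such a $u\ne0$ with

$$\Phi''[u]\le\eta\sum_iv_iu_i^2.\tag{9}$$

The function $N$ is affine along $u$. Minimality therefore gives

$$0\le J_\kappa''[u]\le\sum_{i\text{ live}}\Big(\frac{3\eta v_i}s+\varphi_\kappa''(t_i)\Big)u_i^2.$$

Some live $i$ has a nonnegative coefficient in this sum. Exchanging $a_i$ with $b_i$ and $t_i$ with $1-t_i$ if necessary, assume $t:=t_i\le1/2$. By (8) and the bound $\eta\le\kappa/24$,

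$$v_i\ge4s\,t^{-1-\kappa}.$$

Apply Lemma 6 to this coordinate, and put $w=t^{1-\kappa}\in(0,1)$. The new state is feasible, and:

- the slack is multiplied by at least $1+2w$;
- $N$ increases by at most $2t\le2w$;
- $\varphi_\kappa(t_i)$ increases by at most $(2t)^{1-\kappa}-t^{1-\kappa}\le w$.

By concavity of the logarithm, the change in $J_\kappa$ is at most

$$3w-3\ln(1+2w)\le3w(1-\ln3)<0.$$

This contradicts minimality. ∎

### 5.4 Assembling the scales

*Proof of Theorem 5.* If $n\le50r$, then $n\le f$, and the constant $X=x$ satisfies (a) and (b) by Jensen's inequality.

Otherwise let $L=\lceil\log_2(n/(50r))\rceil$. For $1\le j\le L$, let $\sigma^j$ minimize $J_{2^{-j}}$. Comparing $\sigma^L$ with $\sigma_*$ and using (8) gives

$$W(\sigma^L)\le W(\sigma_*)+2^{-L}n\le W(\sigma_*)+50r.$$

For $j<L$, compare $\sigma^j$ with $\sigma^{j+1}$. By Lemma 7 the latter has fewer than $25r\,2^{j+1}$ live coordinates, so

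$$W(\sigma^j)\le W(\sigma^{j+1})+50r.$$

Finally, $\sigma^1$ has fewer than $50r$ live coordinates. By (6) and (7), the number of fractional coordinates of $X(\sigma^1)$ is at most

$$1+3\ln(n+1)+50r(L+1).$$

Here $50r\le150d$ and $L+1\le\log_2(2n/d)$. Also

$$1+3\ln(n+1)\le4\log_2(2n)\le4d\log_2(2n/d),$$

where the last step uses concavity in $d\in[1,n]$. Thus $X(\sigma^1)\in\mathcal X$ and $F(X(\sigma^1))<R$, as Section 5.1 required. ∎

The argument also accommodates a matroid constraint, whose inequalities are not counted in $d$. The proof is in Appendix A.

**Theorem 8 (Matroid version).** *In Theorem 5, suppose that $x$ also lies in the base polytope $P$ of a matroid. There is a law on $P$, admissible at budget $O(d\log(2n/d))$, that satisfies (a) whenever $\theta\ge0$ or $\theta\le0$. It satisfies (b) whenever $B_1,\dots,B_n$ are all positive semidefinite or all negative semidefinite.*

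## 6 An implicit sampler

We count real arithmetic operations and charge $O(K^3)$ for a symmetric eigendecomposition. Let $p_{\min}$ be the least entry of $p$, and assume that $A$ has at most $K$ rows.

**Theorem 9 (Sampler).** *For $0<\varepsilon\le1$, there is a sampler that uses $\operatorname{poly}(K,1/p_{\min},1/\varepsilon)$ operations, whose output is admissible at budget $4d-1$ and satisfies $\operatorname{Cov}(Q)\preceq(1+\varepsilon)C_{p|A}$.*

*Proof.* Work on $V(p)$, where $C_p$ is invertible. For a point $Q$ of the product, put $U(Q)=zz^\top$ with $z=C_p^{-1/2}(Q-p)$. Then

$$\|z\|^2=\sum_{i,a}\frac{(Q_{ia}-p_{ia})^2}{p_{ia}}\le\rho:=\frac n{p_{\min}}.$$

We run matrix multiplicative weights (Arora & Kale, 2016) with step $\gamma=\varepsilon/(2\rho)$ for $T=\lceil4\rho\,\varepsilon^{-2}\ln K\rceil$ rounds. In round $j$, let $\Omega_j$ be $\exp(\gamma\sum_{l<j}U(Q^l))$, normalized to trace one. Draw $Q^j$ by Lemma 4 with $H=C_p^{-1/2}\Omega_jC_p^{-1/2}$. Every direction needed in that lemma can be found as an eigenvector. At the end, return $Q^j$ for a uniformly random $j$.

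Each $Q^j$ is admissible given the past, so the output is admissible. Lemma 4 gives $\mathbb E\operatorname{tr}(\Omega_jU(Q^j))\le1$.

For $0\preceq U\preceq\rho I$ we have $e^{\gamma U}\preceq I+(1+\varepsilon/2)\gamma U$. Applying Golden–Thompson in each round yields

$$\lambda_{\max}\Big(\frac1T\sum_jU(Q^j)\Big)\le\frac{1+\varepsilon/2}T\sum_j\operatorname{tr}\big(\Omega_jU(Q^j)\big)+\frac{\ln K}{\gamma T}.$$

Take expectations and use the convexity of $\lambda_{\max}$. This gives $\operatorname{Cov}(Q)\preceq(1+\varepsilon)C_p$, and (1) finishes the proof. ∎

## 7 The boundary of lossless rounding

**Theorem 10 (Lower bounds).** *For every $d\ge1$, each of the following holds on some binary instance with $x=\frac12\mathbf 1$ and $\operatorname{rank}A=d$.*

1. *Given $c<d+1$, no law admissible at budget $d$ has $\operatorname{Cov}(X)\preceq cD$. Here $n=d+1$.*
2. *Every admissible law with $\operatorname{Cov}(X)\preceq D$ needs budget at least $3d/2$. Here $n=2d$.*
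3. *Let $n$ be any multiple of $d$, and let $\xi$ be the independent rounding of $x$. Every admissible law with $\mathbb EF(X)\le\mathbb EF(\xi)$ for all convex $F$ has at least $\sqrt{nd/12}$ fractional coordinates on average.*

*Proof.* Write $z=2X-\mathbf 1$, and take $\tau<1$ close to one.

(1) Impose $z_i=\tau z_1$ for $i\ge2$. These $d$ coordinates are always fractional, so budget $d$ forces $z_1=\pm1$. Then $\operatorname{Cov}(z)$ has the eigenvalue $1+d\tau^2>c$.

(2) Impose $z_{2j}=\tau z_{2j-1}$ for $j\le d$. Every even coordinate is fractional. The bound $\operatorname{Cov}(z)\preceq I$ forces $\mathbb Ez_{2j-1}^2\le1/(1+\tau^2)$. Each odd coordinate is therefore fractional with probability at least $\tau^2/(1+\tau^2)$. The expected number of fractional coordinates is at least $d+d\tau^2/(1+\tau^2)$, which exceeds $\lceil3d/2\rceil-1$ for $\tau$ close to one.

(3) Protect the sums of $d$ disjoint groups of size $g=n/d$. By Strassen (1965), comparison for all convex functions gives a coupling with $\mathbb E[\xi\mid X]=X$. In this coupling, $\xi_i=X_i$ whenever $X_i\in\{0,1\}$. For one group, the sum

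$$Y=\sum_i(\xi_i-\tfrac12)=\sum_i(\xi_i-X_i)$$

is thus at most, in absolute value, the number of fractional coordinates in that group. Hölder's inequality gives

$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sqrt{g/12}.$$

Summing over the groups proves the claim. ∎

## 8 A sampling interpretation and scope limits

**Integral designs.** Given $X$, round its fractional coordinates independently to obtain $Z\in\{0,1\}^n$. Then $\mathbb EZ=x$. Horvitz–Thompson estimators of population totals and of treatment effects are affine in $Z$, so their errors have the form $\langle y,Z-x\rangle$. For any $\beta$, write

$$y^\beta=y-A^\top\beta,\qquad V_\beta=\sum_ix_i(1-x_i)(y_i^\beta)^2.$$

**Corollary 11.** *If $X$ has the law of Theorem 1, then for every $y$,*

$$\operatorname{Var}\langle y,Z\rangle\le\min_\beta V_\beta+d\,\|y\|_\infty^2.$$

*No unbiased integral design achieves this on all instances with a coefficient below $d/4$ in place of $d$. If instead $X$ has the law of Theorem 5, with budget $f$, then for every $y$, $\beta$ and $t>0$, with probability at least $1-4e^{-t}$,*

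$$|\langle y,Z-x\rangle|\le\sqrt{2V_\beta t}+\frac t3\|y^\beta\|_\infty+\|y\|_\infty\sqrt{ft/2}.$$

*Proof.* Conditionally on $X$, the final rounding has variance at most $(4d-1)\|y\|_\infty^2/4$. Adding the bound of Theorem 1 gives the first claim.

For the lower bound, take $x=\frac12\mathbf 1$ and let $A$ select $d$ coordinates. Let $y$ have random signs on those coordinates and vanish elsewhere. Then $\min_\beta V_\beta=0$, while the variance of any unbiased integral design averages to $d/4$.

For the last claim, apply Bernstein's inequality to $\langle y^\beta,X-x\rangle$ using Theorem 5(a). Then apply Hoeffding's inequality to $\langle y,Z-X\rangle$ conditionally on $X$. ∎

Thus, for arbitrary inclusion probabilities and covariates, there is a design for which the residual variance approximation is an upper bound up to an additive term of optimal order.

**Sparsification with nearly equal weights.**

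**Corollary 12.** *Let $p$ lie in the interior of $\Delta_k$, with $d$ protected directions, and let $M\ge1$ be an integer. There is an unbiased $Q\in\Delta_k$ with $AQ=Ap$, at most $M+4d+3$ atoms, and $\operatorname{Cov}(Q)\preceq C_{p|A}/M$. All but $4d+3$ of its weights are multiples of $1/M$. With $O((d+1)\log k)$ in place of $4d+3$, one can also ensure the multinomial bound*

$$\mathbb E\,e^{M\langle\theta,Q\rangle}\le\Big(\sum_ip_ie^{\theta_i}\Big)^M\qquad\text{for all }\theta\in\mathbb R^k.$$

*Proof.* Write $Mp=\lfloor Mp\rfloor+x$. Round the nonzero entries of $x$ while protecting $A$ and the total mass, which together have rank at most $d+1$. Put $Q=(\lfloor Mp\rfloor+X)/M$. At most $M$ weights can be positive multiples of $1/M$, which gives the bound on the number of atoms.

Theorem 1 gives $\operatorname{Cov}(Q)\preceq\operatorname{diag}(p)/M$. Regressing on $\mathbf 1$ and the rows of $A$, as in (1), improves this to $C_{p|A}/M$.

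Theorem 5(a) gives $\mathbb Ee^{M\langle\theta,Q\rangle}\le\exp\big(M\sum_ip_i(e^{\theta_i}-1)\big)$. Shifting $\theta$ by the constant that makes $\sum_ip_ie^{\theta_i}=1$ yields the multinomial bound. ∎

**Scope limits.** Exact balance holds for $X$, and the final rounding to $Z$ can break it. The theorems concern the laws constructed here, not existing implementations of the cube method. Theorems 5 and 8 are existence results for binary variables. Theorem 9 is a real-arithmetic result whose cost depends on $1/p_{\min}$.

## 9 Conclusion

Exact linear constraints need not weaken the variance or Chernoff guarantees of independent rounding. Leaving $4d-1$ coordinates fractional preserves every variance bound, and leaving $O(d\log(2n/d))$ preserves every moment generating function bound in the binary case. Three questions remain open: the sharp constant between $3/2$ and $4$ in Theorem 1, whether the logarithm in Theorem 5 is necessary, and whether its law can be sampled efficiently.

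## A Proof of the matroid version

We follow Section 5 with only the permitted tests, and add the closed condition $X\in P$ to $\mathcal X$ and to (5). The tests $\theta=\pm\epsilon e_i$ still force $\mathbb EX=x$. Only Lemma 7 and the final count change.

**Exchange directions.** Consider a minimizer of $J_\kappa$ with $m$ live coordinates. A live coordinate has $a_i\ne b_i$, since otherwise setting $t_i=0$ would lower $J_\kappa$. In particular, every live coordinate is fractional.

Call a set *tight* if its $X$-mass equals its rank. Tight sets include $\emptyset$ and $[n]$, and they are closed under union and intersection. Put two coordinates in the same class if no tight set separates them. Each class is a difference of two nested tight sets, so its mass is an integer. Small transfers of mass within classes keep $X$ in $P$.

A class with exactly one live coordinate must therefore contain another fractional coordinate. That coordinate is not live and contributes one to $N$, so there are at most $N$ such classes. From the other classes we can choose $m'\ge(m-N)/3$ disjoint pairs of live coordinates, each pair within one class. For a pair $(i,j)$, use the direction

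$$w=\frac{e_i}{b_i-a_i}-\frac{e_j}{b_j-a_j}$$

in the variables $t$. It moves $X$ along $e_i-e_j$.

**Curvature of one exchange.** Put $Y=G_i/(b_i-a_i)$ and $Y'=G_j/(b_j-a_j)$. In each summand of the direct sum of tests, these matrices are semidefinite with the same sign. We claim that

$$\Gamma(Y-Y')\le\operatorname{tr}\big(e^S(Y^2+Y'^2)\big)=v_iw_i^2+v_jw_j^2.\tag{10}$$

This is the concavity estimate of Harvey & Olver (2014), and we include a proof.

Write $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0(Y)=\operatorname{tr}(e^{S/2}Ye^{S/2}Y)$. The form $\Gamma_0$ weights the entries of $Y$ by geometric means of the $\mu_j$. The logarithmic mean dominates the geometric mean, so $\Gamma_1$ is positive semidefinite. Hence $\Gamma_1(Y-Y')\le2\Gamma_1(Y)+2\Gamma_1(Y')$.

The sign condition gives $\operatorname{tr}(e^{S/2}Ye^{S/2}Y')\ge0$, so $\Gamma_0(Y-Y')\le\Gamma_0(Y)+\Gamma_0(Y')$. Finally,

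$$\Lambda(\mu,\nu)=\Lambda(\sqrt\mu,\sqrt\nu)\,\frac{\sqrt\mu+\sqrt\nu}2\le\Big(\frac{\sqrt\mu+\sqrt\nu}2\Big)^2.$$

Thus $2\Lambda(\mu,\nu)-\sqrt{\mu\nu}\le(\mu+\nu)/2$, which means that $(\Gamma_0+2\Gamma_1)(Y)\le\operatorname{tr}(e^SY^2)$. The same holds for $Y'$, and (10) follows.

**Counting.** By (10), Lemma 2 applies to the span of the $m'$ exchange directions. If $m'\ge25r/\kappa$, it gives (9) with $\eta\le\kappa/24$. The rest of the proof of Lemma 7 then gives a contradiction, because halving an interval preserves $X$. Every minimizer therefore satisfies

$$m<N+75r/\kappa.$$

If $n\le50r$, take $X=x$. Otherwise define $L$ and the $\sigma^j$ as in Section 5.4. The bound on $W(\sigma^L)$ is unchanged. Since $N\le W$, the recurrence for $j<L$ becomes

$$W(\sigma^j)\le(1+2^{-j})\,W(\sigma^{j+1})+150r.$$

Using $\prod_{j\ge1}(1+2^{-j})<3$, we obtain

$$W(\sigma^1)\le3\big(1+3\ln(n+1)+150rL\big).$$

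By (6), $X(\sigma^1)$ has at most $2W(\sigma^1)+150r=O(d\log(2n/d))$ fractional coordinates. This proves Theorem 8. ∎
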